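# Optimistic Online Convex Optimization with Hölder Prediction Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimism replaces $T$ in the dynamic regret bound $O(\sqrt{(1+P_T)T})$ by the subgradient variation, which is small only if the first derivative of each loss is predicted well. We ask how much of a derivative has to be predicted. Measuring the prediction error in the Hölder seminorm of order $\alpha$, we determine the minimax dynamic regret in $\mathbb R^d$ for every $\alpha\in(0,1]$, up to a factor $O_\alpha((1+\ln d)^{3/4})$. Half a derivative is necessary and sufficient for the square-root rate. For $\alpha\ne1/2$, the dimension enters as $d^{\min\{\alpha,1-\alpha\}/2}$. At $\alpha=1/2$, a logarithm of $T$ appears but stops growing when it reaches $d$, so the long-run dimension factor jumps from $d^{1/4}$ to $d^{3/4}$. One algorithm covers all $\alpha>1/2$ without knowing $\alpha$, the errors, the path length or the horizon.

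## 1 Introduction

We study Online Convex Optimization with predicted losses. Let $C\subset\mathbb R^d$ be compact and convex, normalized to contain $0$ and to have diameter at most $1$. Let $\mathcal F$ be the set of continuous convex functions on $C$. In round $t$, the player receives a prediction $\widehat\varphi_t\in\mathcal F$, plays $x_t\in C$, and then observes the whole loss $\varphi_t\in\mathcal F$. The dynamic regret and the path length of a reference sequence $z_1,\dots,z_T\in C$ are (Zinkevich, 2003)

$$\operatorname{regret}=\sum_{t=1}^T\big(\varphi_t(x_t)-\varphi_t(z_t)\big),\qquad P_T=\sum_{t=2}^T\|z_t-z_{t-1}\|.$$

For Lipschitz losses without predictions, the optimal rate is $\sqrt{(1+P_T)T}$ (Zhang et al., 2018). For smooth losses, Zhao et al. (2024) replace $T$ by $1+P_T$ plus the gradient variation of Chiang et al. (2012). Meng and Liu (2022) allow nonsmooth losses and impose smoothness on the predictions. Their main characteristic term for this setting is the subgradient variation $\sum_t\sup_C\|\partial\varphi_t-\partial\widehat\varphi_t\|^2$.

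Meng and Liu address the objection that a smooth prediction cannot be close to a nonsmooth loss, using a sequence of staircases whose jumps shrink to zero. The shrinking is essential, because a continuous function misses any jump by at least half its height. Even a nonsmooth prediction pays in full for a kink that is misplaced by a tiny amount. This suggests weakening the norm. For the error $\Delta_t=\varphi_t-\widehat\varphi_t$, let

$$[\Delta_t]_\alpha=\sup_{x\ne y}\frac{|\Delta_t(x)-\Delta_t(y)|}{\|x-y\|^\alpha},\qquad 0<\alpha\le1 .$$

The subgradient variation corresponds to $\alpha=1$. **For which $\alpha$ can $\sum_t[\Delta_t]_\alpha^2$ replace $T$, and at what price?**

Our contributions are the following. Throughout, $\Lambda=1+\ln d$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants unless subscripted.

- For $[\Delta_t]_\alpha\le1$ and $P_T\le P$, where $P\ge1$ and $T\ge8dP$, we show that the minimax regret is within a factor $O_\alpha(\Lambda^{3/4})$ of

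$$\mathcal R_\alpha=\begin{cases}
d^{\alpha/2}P^\alpha T^{1-\alpha}, & 0<\alpha<\frac12,\\[2pt]
d^{1/4}\sqrt{PT\,\min\{d,\ \ln\frac{T}{dP}\}}, & \alpha=\frac12,\\[2pt]
d^{(1-\alpha)/2}\sqrt{PT}, & \frac12<\alpha\le1 .
\end{cases}\tag{1}$$

- We introduce a characteristic term $A_T$ and an algorithm with regret $O(\Lambda^{1/4}\sqrt{(1+P_T)A_T})$. It attains the last line of (1) for all $\alpha>1/2$ at once, with $1+\sum_t[\Delta_t]_\alpha^2$ in place of $T$.
- At $\alpha=1/2$, we obtain a bound with no dependence on $T$ when each prediction comes with an error bar.

Neither smoothness nor a Lipschitz bound is assumed. The algorithms are deterministic, but we do not claim that they are computationally efficient. All proofs are in the appendices.

## 2 Optimistic Algorithms

This section defines the expert algorithm and reduces its analysis to a statement about $d+1$ losses.

### 2.1 Optimistic Work Function

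Fix $\lambda>0$, and let $v$ be uniform on $B=\{v\in\mathbb R^d:\|v\|\le\lambda\}$. For $W,\varphi\in\mathcal F$, define

$$u_W(v)=\max_{x\in C}\Big\{\langle v,x\rangle-W(x)-\frac\lambda2\|x\|^2\Big\},\qquad s_W=\mathbb E\,\nabla u_W(v),\qquad G_W(\varphi)=\mathbb E\big[u_W(v)-u_{W+\varphi}(v)\big].$$

The function $u_W$ is convex on $\mathbb R^d$. Its gradient is $1/\lambda$-Lipschitz and takes values in $C$.

Call a penalty $c:\mathcal F\to[0,\infty]$ *admissible* if for every $W\in\mathcal F$ there is an $x\in C$ with

$$\varphi(x)\le G_W(\varphi)+c(\varphi)\qquad\text{for all }\varphi\in\mathcal F.\tag{2}$$

The Optimistic Work Function algorithm (OWF) starts from $W_0=0$. In round $t$, it builds an admissible penalty $c_t$ from the prediction and plays a point $x_t$ satisfying (2) for $W_{t-1}$ and $c_t$. It then updates

$$W_t(x)=\min_{y\in C}\big\{W_{t-1}(y)+\varphi_t(y)+2\lambda\|x-y\|\big\}.$$

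**Lemma 1.** *OWF satisfies $\operatorname{regret}\le\lambda(1+2P_T)+\sum_{t=1}^Tc_t(\varphi_t)$.*

**Remark.** Apart from the quadratic term, $s_W$ is the functional Steiner point of Sellke (2020), and Lemma 1 uses his potential for chasing convex functions. Choosing an action from a one-step inequality follows the relaxation method (Rakhlin et al., 2012; Foster et al., 2015). The new work is to show that small penalties are admissible.

### 2.2 Admissible Penalties

A *mixture* consists of $f_0,\dots,f_d\in\mathcal F$ and a probability vector $\pi$. Write $\bar f=\sum_i\pi_if_i$.

**Lemma 2.** *A penalty $c$ is admissible if every $W\in\mathcal F$ and every mixture with all $c(f_i)<\infty$ satisfy*

$$\min_C\bar f\le\sum_i\pi_i\big(G_W(f_i)+c(f_i)\big).\tag{3}$$

The next lemma is our main tool. It bounds all $d+1$ quantities $G_W(f_i)$ from below using common evaluation points. Set

$$\mu=\frac{c_0\lambda}{\sqrt{d\Lambda}},$$

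where $c_0\in(0,1)$ is a small absolute constant fixed in Appendix B.

**Lemma 3.** *Let $\sigma_k=2^k\sigma_0$ for $0\le k\le K$, with $\sigma_K\ge\mu$. For $i=0,\dots,d$, let $k_i\in\{0,\dots,K\}$. For $k_i\le k\le K$, let $\ell_{i,k}$ be an affine minorant of $f_i$ on $C$ whose slope has norm at most $\sigma_k$. Then for every $W\in\mathcal F$ there are a probability vector $(p_k)_{k=0}^K$ and points $m_k\in C$ such that, for all $i$ and all $0\le n\le K$,*

$$\text{(a)}\quad\sum_{k\le n}p_k\le\frac{\sigma_n}{\mu},\qquad\qquad\text{(b)}\quad\sum_{k\le n}p_k\|m_k-s_W\|=O\Big(\frac{\sigma_n}{\mu\sqrt d}\Big),$$

$$\text{(c)}\quad G_W(f_i)\ge\sum_{k=0}^Kp_k\,\ell_{i,\max\{k,k_i\}}(m_k)-\frac{\sigma_{k_i}^2}{2\lambda}.$$

**Remark.** Kalai and Vempala (2005) analyze the perturbed leader through the overlap of a noise distribution with its translate. Lemma 3 uses a nested family of overlaps, one for each size of slope.

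For a continuous function $\Delta$, a mixture, and $\sigma\ge0$, define

$$\gamma_\Delta(\sigma)=\max_{x,y\in C}\big\{\Delta(x)-\Delta(y)-\sigma\|x-y\|\big\},$$

$$\Gamma(\sigma)=\min_C\bar f-\min_{x,y_0,\dots,y_d\in C}\sum_i\pi_i\big(f_i(y_i)+\sigma\|y_i-x\|\big).$$

Both are continuous, nonnegative and nonincreasing. The quantity $\Gamma(\sigma)$ is the gain from being allowed to move, at price $\sigma$ per unit distance, after learning which $f_i$ was drawn.

**Corollary 4.** *For every mixture and all $W,\widehat\varphi\in\mathcal F$,*

$$\min_C\bar f-\sum_i\pi_iG_W(f_i)\le\frac1\mu\int_0^\mu\Gamma(\sigma)\,d\sigma,\qquad\Gamma(2\sigma)\le\sum_i\pi_i\gamma_{f_i-\widehat\varphi}(\sigma).$$

## 3 Dynamic Regret above the Critical Exponent

We now run several copies of OWF under Optimistic Normalized Exponentiated Subgradient (ONES, also called optimistic Hedge). The three outer steps follow Meng and Liu (2022), who build on Zhang et al. (2018).

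### Step 1: A common characteristic term

Define

$$a(\Delta)=\int_0^\infty\min\big\{2\sigma,\ \sqrt d\,\gamma_\Delta(\sigma)\big\}\,d\sigma,\qquad A_t=1+\sum_{\tau\le t}a(\Delta_\tau),$$

and write $\operatorname{osc}\Delta=\max_C\Delta-\min_C\Delta$.

**Lemma 5.** *There is a number $\kappa$ with $1\le\kappa=O(\sqrt\Lambda)$ such that $c(\varphi)=\kappa\,a(\varphi-\widehat\varphi)/\lambda$ is admissible for all $\widehat\varphi\in\mathcal F$ and $\lambda>0$. Moreover, for $\frac12<\alpha\le1$,*

$$\tfrac13(\operatorname{osc}\Delta)^2\le a(\Delta)\le\frac{\alpha}{2\alpha-1}\,d^{1-\alpha}[\Delta]_\alpha^2.\tag{4}$$

Given experts $j=0,1,2,\dots$ with advice $x_t(j)$, ONES plays $x_t=\sum_jw_t(j)x_t(j)$, where

$$w_t(j)\propto2^{-j-1}\exp\Big(-\theta\sum_{\tau<t}\varphi_\tau(x_\tau(j))-\theta\,\widehat\varphi_t(x_t(j))\Big).$$

Its standard guarantee, recalled in Appendix E, is

$$\sum_t\big(\varphi_t(x_t)-\varphi_t(x_t(j))\big)\le\frac{j+1}{\theta}+\frac\theta8\sum_t(\operatorname{osc}\Delta_t)^2.\tag{5}$$

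By (4), the single term $A_T$ controls both layers.

### Step 2: The group of experts

For an integer $m\ge0$, let expert $j$ run OWF with $\lambda_j=\sqrt\kappa\,2^{m-j}$ and the penalty of Lemma 5. Let $\theta=2^{-m}$. We call this ONES-OWF with index $m$. The group is infinite, so it never has to be rebuilt as $T$ grows.

### Step 3: Restarts

In round $t$, use the index $m=\lfloor\log_4A_{t-1}\rfloor$, and restart both layers whenever it changes. This is the adaptive trick of Meng and Liu.

**Theorem 6.** *Whenever $A_T<\infty$, ONES-OWF with restarts satisfies, for every reference sequence,*

$$\operatorname{regret}=O\Big(\Lambda^{1/4}\sqrt{(1+P_T)A_T}\Big).$$

*In particular, simultaneously for all $\alpha\in(\frac12,1]$,*

$$\operatorname{regret}=O\left(\frac{\Lambda^{1/4}d^{(1-\alpha)/2}}{\sqrt{2\alpha-1}}\sqrt{(1+P_T)\Big(1+\sum_{t=1}^T[\Delta_t]_\alpha^2\Big)}\right).$$

## 4 Dynamic Regret at the Critical Exponent

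When $[\Delta]_{1/2}\le h$, we only know that $\gamma_\Delta(\sigma)\le h^2/\sigma$. Every dyadic range of $\sigma$ can then contribute equally to $a(\Delta)$, and the integral can diverge. The next lemma shows that convexity prevents this for $\Gamma$.

**Lemma 7.** *If a mixture satisfies $[f_i-\widehat\varphi]_{1/2}\le h$ for all $i$, then $\int_0^\infty\Gamma(\sigma)\,d\sigma=O(d\Lambda h^2)$.*

**Remark.** A price $\sigma$ contributes substantially only if some axis of the level set $\{\bar f\le\min\bar f+h^2/\sigma\}$ has length close to $h^2/\sigma^2$. The level set shrinks at most linearly in $1/\sigma$, while this length shrinks quadratically. Each of the $d$ axes therefore contributes over only a short range of prices.

**Theorem 8.** *Suppose that each prediction comes with a number $h_t\ge[\Delta_t]_{1/2}$. Then an algorithm that knows neither $T$ nor $P_T$ achieves*

$$\operatorname{regret}=O\left((d\Lambda)^{3/4}\sqrt{(1+P_T)\Big(1+\sum_{t=1}^Th_t^2\Big)}\right).$$

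## 5 Minimax Dynamic Regret

**Theorem 9.** *Let $0<\alpha\le1$, $P\ge1$ and $T\ge8dP$. Consider games with $[\Delta_t]_\alpha\le1$ for all $t$ and reference sequences with $P_T\le P$. Let $\mathcal R_\alpha$ be as in (1).*

1. *On every $C$, some player guarantees regret $O_\alpha(\Lambda^{1/4}\mathcal R_\alpha)$ if $\alpha\ne\frac12$, and $O(\Lambda^{3/4}\mathcal R_{1/2})$ if $\alpha=\frac12$.*
2. *On the ball of diameter $1$, every player, even a randomized one, has expected regret $\Omega(\mathcal R_\alpha)$ on some fixed sequence of predictions, losses and reference points.*

**Remark.** In fixed dimension, the rate $\sqrt{PT}$ is thus attainable exactly when $\alpha\ge1/2$. The exponent $3/4$ of $d$ in Theorem 8 is optimal, although the exponent in (1) tends to $1/4$ from both sides.

**Remark.** The lower-bound instances also work on the ball of an infinite-dimensional Hilbert space. Taking $d=\lfloor T/(8P)\rfloor$ gives regret $\Omega(P^{\alpha/2}T^{1-\alpha/2})$ there. In the Hilbert-space setting of Meng and Liu, the square-root rate therefore needs the full derivative.

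## 6 Comparisons

Gradient-variation bounds, including the recent treatment of Yu and Zhao (2026), concern $\alpha=1$, where we claim no new rate. Hölder *smoothness* (Rakhlin and Sridharan, 2013; Zhao et al., 2025) is a different notion. It restricts the gradient of each loss, and errors are still measured between gradients.

The closest results for errors in function values are those of Campolongo and Orabona (2021), with $\widehat\varphi_t=\varphi_{t-1}$, and of Scroccaro et al. (2023), with general predictions. For Lipschitz losses, they bound the regret essentially by the smaller of the summed value errors and $\sqrt{(1+P_T)T}$. All these guarantees are dimension-free, so by the preceding remark none can give the square-root rate for any $\alpha<1$.

The improvement is already visible for $1$-Lipschitz losses. Let $\varphi_t=\|\cdot-y_t\|$ and $\widehat\varphi_t=\|\cdot-\widehat y_t\|$, with $y_t,\widehat y_t\in C$ at distance $\varepsilon$. The subgradient variation is $\Theta(T)$, and $\sum_t\operatorname{osc}\Delta_t=2\varepsilon T$. In contrast, $a(\Delta_t)\le4\sqrt d\,\varepsilon$. For bounded $d$ and $P_T$ and for $\varepsilon=T^{-1/2}$, the first two quantities give $O(\sqrt T)$, while Theorem 6 gives $O(T^{1/4})$.

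A transition at $1/2$ is what chaining suggests, as in online nonparametric regression (Rakhlin and Sridharan, 2014). However, a critical entropy integral produces an unbounded logarithm. Its saturation at $d$ comes from Lemma 7.

## 7 Conclusions and Future Work

In finite dimension, optimism needs exactly half a derivative of the loss, and (1) gives the cost of every order of accuracy. Three questions remain open: whether the powers of $\ln d$ can be removed, whether Theorem 8 holds without error bars, and whether a polynomial-time algorithm attains (1).

## A Proofs of Lemmas 1 and 2

**Lemma 1.** For $v\in B$, the function $x\mapsto\langle v,x\rangle-\frac\lambda2\|x\|^2$ is $2\lambda$-Lipschitz on $C$. Hence $u_{W_t}=u_{W_{t-1}+\varphi_t}$ on $B$, and

$$\sum_tG_{W_{t-1}}(\varphi_t)=\mathbb Eu_{W_0}(v)-\mathbb Eu_{W_T}(v)\le\frac\lambda2+W_T(z_T)+\frac\lambda2.$$

Here we used $u_{W_0}(v)\le\|v\|^2/(2\lambda)$, the choice $x=z_T$ in $u_{W_T}$, and $\mathbb Ev=0$. Unrolling the update gives $W_T(z_T)\le\sum_t\varphi_t(z_t)+2\lambda P_T$. Now sum (2) over $t$. ∎

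**Lemma 2.** For each $\varphi$ with $c(\varphi)<\infty$, the points satisfying the inequality in (2) form a compact convex set. By the minimax theorem and (3),

$$\min_{x\in C}\max_i\big\{f_i(x)-G_W(f_i)-c(f_i)\big\}\le0.$$

So any $d+1$ of these sets intersect. By Helly's theorem, they all do. ∎

## B Proof of Lemma 3

Write $u=u_W$ and $s=s_W$. Let $g_{i,k}$ be the slope of $\ell_{i,k}$, with $g_{i,k}=0$ for $k<k_i$. Put $b_{i,k}=g_{i,k}-g_{i,k-1}$, so that $\|b_{i,k}\|\le2\sigma_k$. For $1\le k\le K$, use Minkowski sums to define

$$D_k=\sum_{l=0}^k\{0,b_{0,l},\dots,b_{d,l}\},\qquad B_k=\{w:w+D_k\subset B\}.$$

Set $B_0=B$ and $B_{K+1}=\varnothing$. The sets $B_k$ decrease. Let $p_k=\Pr(v\in B_k\setminus B_{k+1})$, and let $m_k$ be the mean of $\nabla u$ on this set, with $m_k=s$ if $p_k=0$.

**Proof of (c).** Fix $i$, drop it from the notation, and put $n=k_i$. For $k>n$, let $S_k=B_k+g_k$. Since $g_k\in D_k$, we have $S_k\subset B$. Since $B_{k+1}+b_{k+1}\subset B_k$, the sets $S_k$ decrease.

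For every $k\ge n$, the inequality $\ell_k\le f$ gives $u_{W+f}(v)\le u(v-g_k)-\ell_k(0)$. Use the largest $k$ with $v\in S_k$, or $k=n$ if there is none. Telescoping gives

$$\begin{aligned}
u(v)-u_{W+f}(v)\ge{}&\big[u(v)-u(v-g_n)+\ell_n(0)\big]\\
&+\sum_{k>n}1_{S_k}(v)\big[u(v-g_{k-1})-u(v-g_k)+\ell_k(0)-\ell_{k-1}(0)\big].
\end{aligned}$$

By smoothness, the first bracket is at least $\ell_n(\nabla u(v))-\sigma_n^2/(2\lambda)$. In the $k$-th bracket, put $w=v-g_k\in B_k$. By convexity, that bracket is at least $(\ell_k-\ell_{k-1})(\nabla u(w))$. Both $S_k$ and $B_k$ lie in $B$, so this translation preserves the uniform measure. Therefore

$$G_W(f)\ge\mathbb E\Big[\ell_n(\nabla u(v))+\sum_{k>n}1_{B_k}(v)(\ell_k-\ell_{k-1})(\nabla u(v))\Big]-\frac{\sigma_n^2}{2\lambda}.$$

On $B_k\setminus B_{k+1}$, the integrand equals $\ell_{\max\{k,n\}}(\nabla u(v))$. This proves (c).

**Proof of (a).** Write $v=\lambda r\omega$, where $\omega$ is uniform on the unit sphere and independent of $r$. We have $\Pr(1-r\le\tau)\le d\tau$ and $\mathbb E(1-r)=1/(d+1)$. Let

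$$H_k(\omega)=\sum_{l\le k}\max_i|\langle b_{i,l},\omega\rangle|.$$

For a unit vector $e$, the spherical tail bound is $\Pr(|\langle e,\omega\rangle|>x)\le2\exp(-dx^2/2)$. A union bound over the $d+1$ indices gives $\|H_k\|_{L^2}=O(\sigma_k\sqrt{\Lambda/d})$.

Elements of $D_k$ have norm at most $4\sigma_k$. Thus $v\notin B_k$ implies $\lambda^2<\lambda^2r^2+2\lambda H_k+16\sigma_k^2$, and hence

$$1-r\le\tau_k(\omega):=2H_k(\omega)/\lambda+16\sigma_k^2/\lambda^2.$$

Let $q_k(\omega)\le\min\{1,d\tau_k(\omega)\}$ be the probability of this last event given $\omega$. We claim that

$$\|q_k\|_{L^2}\le\frac{\sigma_k}{2\mu}.$$

This is trivial if $\sigma_k\ge2\mu$. Otherwise $d\|\tau_k\|_{L^2}=O(c_0\sigma_k/\mu)$, and we fix $c_0$ small enough for the claim to hold. Now (a) follows for $n<K$ from $\sum_{k\le n}p_k=\Pr(v\notin B_{n+1})$. For $n=K$, it follows from $\sigma_K\ge\mu$.

**Proof of (b).** For a unit vector $e$, let $\psi(\omega)=\langle e,\nabla u(\lambda\omega)-s\rangle$. This function is $1$-Lipschitz. It differs by at most $1-r$ from the mean-zero variable $\langle e,\nabla u(v)-s\rangle$, so $|\mathbb E\psi|\le1/(d+1)$. A $1$-Lipschitz function on the sphere has variance $O(1/d)$, so $\|\psi\|_{L^2}=O(1/\sqrt d)$.

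Let $I_k=\mathbb E[1_{v\notin B_k}(\nabla u(v)-s)]$. For $1\le k\le K$,

$$\langle e,I_k\rangle\le\mathbb E\big[1_{1-r\le\tau_k}(|\psi|+1-r)\big]\le\|q_k\|_{L^2}\|\psi\|_{L^2}+\frac{\mathbb Eq_k}{d+1}=O\Big(\frac{\sigma_k}{\mu\sqrt d}\Big).$$

The second inequality uses that conditioning $1-r$ to lie below a threshold cannot increase its mean. Finally, $I_0=I_{K+1}=0$ and $p_k(m_k-s)=I_{k+1}-I_k$. Summing a geometric series proves (b). ∎

By (a), the law with mass $p_k$ at $\sigma_k$ stochastically dominates the uniform law on $[0,\mu]$. So every nonincreasing $\phi\ge0$ satisfies

$$\sum_kp_k\phi(\sigma_k)\le\frac1\mu\int_0^\mu\phi(\sigma)\,d\sigma.\tag{6}$$

## C Proof of Corollary 4

We need the following separation lemma.

**Lemma 10.** *Let $S\subset\{0,\dots,d\}$ and let $\psi:\mathbb R^d\to\mathbb R$ be convex. Suppose that*

$$\sum_{i\in S}\pi_i\big(f_i(y_i)+\sigma\|y_i-x\|\big)+\psi(x)\ge0\qquad\text{for all }x,y_i\in C.$$

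*Then there are affine minorants $\ell_i$ of $f_i$ on $C$, with slopes of norm at most $\sigma$, such that $\sum_{i\in S}\pi_i\ell_i+\psi\ge0$ on $C$.*

*Proof.* The envelope $e_i(x)=\min_{y\in C}\{f_i(y)+\sigma\|y-x\|\}$ is convex and $\sigma$-Lipschitz on $\mathbb R^d$, and $e_i\le f_i$ on $C$. Let $x^*$ minimize $\sum_S\pi_ie_i+\psi$ over $C$. The subdifferential sum rule provides subgradients of the $e_i$ at $x^*$ that certify optimality. Take the corresponding tangents as $\ell_i$. Then $x^*$ also minimizes $\sum_S\pi_i\ell_i+\psi$ over $C$, with the same nonnegative value. ∎

By Lemma 10 with a constant $\psi$, we can choose $\ell_{i,k}$ with $\sum_i\pi_i\ell_{i,k}\ge\min\bar f-\Gamma(\sigma_k)$ on $C$. Apply Lemma 3(c) with all $k_i=0$, then (6), and let $\sigma_0\to0$. This proves the first inequality of the corollary.

For the second, write $\Delta_i=f_i-\widehat\varphi$ and $\gamma_i=\gamma_{\Delta_i}$. For all $y_0,\dots,y_d\in C$,

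$$\sum_j\pi_j\bar f(y_j)-\sum_i\pi_if_i(y_i)=\sum_{i,j}\pi_i\pi_j\big(\Delta_i(y_j)-\Delta_i(y_i)\big),\tag{7}$$

because the terms containing $\widehat\varphi$ cancel. Take any $\beta_i\ge0$ and put $\bar\beta=\sum_i\pi_i\beta_i$. Each difference in (7) is at most $\gamma_i(\beta_i)+\beta_i(\|y_i-x\|+\|y_j-x\|)$. Hence, for every $x$,

$$\min\bar f\le\sum_i\pi_i\Big(f_i(y_i)+\gamma_i(\beta_i)+(\beta_i+\bar\beta)\|y_i-x\|\Big).\tag{8}$$

Taking all $\beta_i=\sigma$ finishes the proof. ∎

## D Proof of Lemma 5

We verify (3), keeping the notation of Appendix C.

**Reduction to the case where $s_W$ minimizes $\bar f$.** Consider the convex function

$$\zeta\mapsto\mathbb Eu_W(v-\zeta)+\max_{x\in C}\{\langle\zeta,x\rangle-\bar f(x)\}.$$

Up to an additive constant, it is at least $\max_{x,y\in C}\langle\zeta,x-y\rangle$. It is also constant along directions orthogonal to the span of $C$. It therefore has a minimizer $\zeta$.

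Put $W'=W+\langle\zeta,\cdot\rangle$, $f_i'=f_i-\langle\zeta,\cdot\rangle$ and $s=s_{W'}$. Optimality of $\zeta$ says that $s$ minimizes $\bar f'$. Convexity of $u_W$ gives $\mathbb E[u_W(v)-u_W(v-\zeta)]\ge\langle\zeta,s\rangle$. Thus

$$G_W(f_i)\ge G_{W'}(f_i')+\langle\zeta,s\rangle,\qquad\min\bar f\le\min\bar f'+\langle\zeta,s\rangle.$$

Subtracting $\langle\zeta,\cdot\rangle$ from $\widehat\varphi$ as well leaves the errors unchanged. So we may assume that $s=s_W$ minimizes $\bar f$.

**Choice of levels.** Let $\delta_i\ge0$ solve $2\delta_i=\sqrt d\,\gamma_i(\delta_i)$. Then

$$a(\Delta_i)=\delta_i^2+\sqrt d\int_{\delta_i}^\infty\gamma_i(\sigma)\,d\sigma.$$

Let $\bar\delta=\sum_i\pi_i\delta_i$, and take any $\sigma_0>3\bar\delta$. Let $k_i$ be the least $k\ge0$ with $\sigma_k\ge3\delta_i$, so that $\sigma_{k_i}\le\sigma_0+6\delta_i$. Choose $K\ge\max_ik_i$ with $\sigma_K\ge\mu$.

**The first minorant.** We have $f_i=\bar f+\Delta_i-\sum_j\pi_j\Delta_j$, and $s$ minimizes $\bar f$. Hence

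$$f_i(y)\ge f_i(s)-(\delta_i+\bar\delta)\big(2/\sqrt d+\|y-s\|\big)\qquad(y\in C).$$

Let $\ell_{i,k_i}$ be a tangent at $s$ to the envelope of $f_i$ with slope bound $\sigma_{k_i}$, defined as in Lemma 10. Since $\delta_i+\bar\delta\le\sigma_{k_i}$,

$$f_i(s)\le\ell_{i,k_i}(x)+\sigma_{k_i}\big(2/\sqrt d+\|x-s\|\big).\tag{9}$$

**The later minorants.** Fix $k$, and let $S=\{i:k_i<k\}$. In (8), take $\beta_i=\sigma_k/3$ for $i\in S$. For $i\notin S$, take $\beta_i=\delta_i$ and $y_i=s$. Then $\bar\beta\le2\sigma_k/3$. So $\beta_i+\bar\beta$ is at most $\sigma_k$ on $S$, and at most $\sigma_{k_i}$ outside $S$.

Apply Lemma 10, collecting all remaining terms in $\psi$, to obtain $\ell_{i,k}$ for $i\in S$. For $i\notin S$, use (9) and $\gamma_i(\delta_i)\le2\sigma_{k_i}/\sqrt d$. For every $x\in C$, this gives

$$\min\bar f\le\sum_i\pi_i\ell_{i,\max\{k,k_i\}}(x)+\sum_{i:\,k_i<k}\pi_i\gamma_i\Big(\frac{\sigma_k}3\Big)+2\sum_{i:\,k_i\ge k}\pi_i\sigma_{k_i}\Big(\frac2{\sqrt d}+\|x-s\|\Big).\tag{10}$$

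**Averaging.** Apply Lemma 3 to these minorants, set $x=m_k$ in (10), and average with the weights $p_k$. By (6),

$$\sum_{k>k_i}p_k\gamma_i\Big(\frac{\sigma_k}3\Big)\le\frac1\mu\int_0^\infty\gamma_i\Big(\max\Big\{\delta_i,\frac\sigma3\Big\}\Big)d\sigma\le\frac{6\,a(\Delta_i)}{\mu\sqrt d}.$$

By (a) and (b), the last sum in (10) contributes $O(\sum_i\pi_i\sigma_{k_i}^2/(\mu\sqrt d))$. The terms $\sigma_{k_i}^2/(2\lambda)$ from (c) obey the same bound, since $\mu\sqrt d\le\lambda$.

Finally, let $\sigma_0\downarrow3\bar\delta$ and use $\bar\delta^2\le\sum_i\pi_i\delta_i^2\le\sum_i\pi_ia(\Delta_i)$. We obtain

$$\min\bar f-\sum_i\pi_iG_W(f_i)\le O\Big(\frac1{\mu\sqrt d}\Big)\sum_i\pi_ia(\Delta_i)=O\Big(\frac{\sqrt\Lambda}{\lambda}\Big)\sum_i\pi_ia(\Delta_i),$$

which is (3).

**Proof of (4).** With $o=\operatorname{osc}\Delta$, we have $\gamma_\Delta(\sigma)\ge o-\sigma$. So $a(\Delta)\ge\int_0^o\min\{2\sigma,o-\sigma\}\,d\sigma=o^2/3$.

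Let $h=[\Delta]_\alpha$. If $\alpha=1$, then $\gamma_\Delta$ vanishes beyond $h$, and $a(\Delta)\le h^2$. For any $\alpha\in(0,1)$, the quantity $hr^\alpha-\sigma r$ is positive only when $r<(h/\sigma)^{1/(1-\alpha)}$. Therefore

$$\gamma_\Delta(\sigma)\le h\,(h/\sigma)^{\alpha/(1-\alpha)}.\tag{11}$$

For $\alpha>1/2$, integrate $2\sigma$ up to $hd^{(1-\alpha)/2}$ and use (11) afterwards. The result is $h^2d^{1-\alpha}\big(1+\frac{1-\alpha}{2\alpha-1}\big)$, as claimed. ∎

## E Proof of Theorem 6

We first check (5). Let $\widetilde w$ be the ONES weights in round $t$ before the prediction is included, and let $w=w_t$. Evaluating all functions at $x_t(j)$,

$$\ln\mathbb E_{\widetilde w}e^{-\theta\varphi_t}=\ln\mathbb E_we^{-\theta\Delta_t}-\ln\mathbb E_we^{\theta\widehat\varphi_t}\le-\theta\,\mathbb E_w\varphi_t+\frac{\theta^2}8(\operatorname{osc}\Delta_t)^2,$$

by Hoeffding's lemma and Jensen's inequality. The left sides sum to at least $-(j+1)\ln2-\theta\sum_t\varphi_t(x_t(j))$. Since $\varphi_t(x_t)\le\mathbb E_w\varphi_t$, (5) follows.

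Consider the stage with index $m$. In the analysis, replace its last loss by the corresponding prediction. This changes no play within the stage, and the errors now satisfy $\sum_ta(\Delta_t)\le4^{m+1}$ over the stage. By Lemma 1, (4) and (5), the modified regret of the stage is at most

$$\sqrt\kappa\,\big(2^{m-j}(1+2P_T)+2^{m+j+2}\big)+2^m(j+1)+\tfrac32\,2^m$$

for every $j$. With $j=\lfloor\log_2\sqrt{1+2P_T}\rfloor$, this is $O(2^m\sqrt{\kappa(1+P_T)})$.

Restoring the last loss, in round $t$ say, adds at most $\operatorname{osc}\Delta_t\le\sqrt{3A_t}$. This is $O(2^{m'})$ if a stage with index $m'$ follows, and $O(\sqrt{A_T})$ otherwise. The stage indices are distinct and at most $\log_4A_T$, so summing proves the first bound. The second follows from (4). ∎

## F Proofs of Lemma 7 and Theorem 8

We use John's theorem: every convex body $L$ of dimension at most $d$ satisfies $o+\mathcal E\subset L\subset o+d\mathcal E$ for some point $o$ and some ellipsoid $\mathcal E$ centered at the origin.

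**Normalization.** If $h=0$ or $C$ is a point, then $\Gamma=0$. Otherwise scale the functions so that $h=1$. Translate and subtract a constant so that $\min\bar f=\bar f(0)=0$, and work in the span of $C$.

For $\sigma>0$, replace each function $f$ by $\sigma f(\cdot/\sigma^2)$ on $\sigma^2C$. This preserves $[\cdot]_{1/2}$. The sublevel set at height $1$ of the rescaled average is, in terms of the original $\bar f$,

$$L_\sigma=\sigma^2\{\bar f\le1/\sigma\}.$$

Convexity gives $L_{t\sigma}\supset tL_\sigma$ for $t\ge1$. Let $\mathcal E_\sigma$ be the John ellipsoid of $L_\sigma$, with ordered semi-axes $\varrho_l(\sigma)$. Taking difference bodies gives $t\mathcal E_\sigma\subset d\mathcal E_{t\sigma}$, so

$$\varrho_l(t\sigma)\ge(t/d)\,\varrho_l(\sigma).\tag{12}$$

Put $M(\sigma)=\min_l\max\{\varrho_l(\sigma),1/\varrho_l(\sigma)\}$. We claim that

$$\sigma\Gamma(\sigma)\le\min\big\{1,\ 29\sqrt d\,M(\sigma)^{-1/4}\big\}.\tag{13}$$

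**Proof of (13).** Fix $\sigma$, work with the rescaled functions, and let $\mathbb E$ denote the average over $i\sim\pi$. The function $F(y)=\mathbb Ef_i(y_i)$ is convex, with $F(0)=0$. By (7), for every point $x$,

$$\big|F(y)-\mathbb E\bar f(y_i)\big|\le2\,\mathbb E\|y_i-x\|^{1/2}.\tag{14}$$

Choose $x$ and $y$ attaining $\sigma\Gamma(\sigma)=-F(y)-\mathbb E\|\xi_i\|$, where $\xi_i=y_i-x$. By (14),

$$0\le\sigma\Gamma(\sigma)+\mathbb E\bar f(y_i)\le2\sqrt{\mathbb E\|\xi_i\|}-\mathbb E\|\xi_i\|\le1.$$

Hence $\sigma\Gamma(\sigma)\le1$, $\mathbb E\bar f(y_i)\le1$ and $\mathbb E\|\xi_i\|\le4$. We may now assume $M>1$.

Let $\Pi$ be the orthogonal projection onto the axes of length at least $M$. Then $Q=I-\Pi$ projects onto the axes of length at most $1/M$. Since $0\in L_\sigma$, we have $\|Qz\|\le2d/M$ on $L_\sigma$. Convexity gives $y_i\in(1+\bar f(y_i))L_\sigma$. So the short directions satisfy

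$$\mathbb E\|Qy_i\|\le4d/M.$$

We next cancel the long directions. Put $\xi_i'=\xi_i1\{\|\xi_i\|\le\sqrt M\}$ and $y_i'=o-\sqrt M\,\Pi\xi_i'$. Then $y_i'\in o+\mathcal E_\sigma\subset L_\sigma$. By (14) with center $o$, we have $F(y')\le1+4M^{1/4}$. By convexity,

$$F(y'/\sqrt M)\le5M^{-1/4}.$$

The midpoint $y''$ of $y$ and $y'/\sqrt M$ satisfies

$$2y_i''=\big(\Pi x+o/\sqrt M\big)+Qy_i+\Pi(\xi_i-\xi_i').$$

The first term does not depend on $i$, and $\|\xi_i-\xi_i'\|^{1/2}\le M^{-1/4}\|\xi_i\|$. So (14) and $\bar f\ge0$ give

$$-F(y'')\le4\sqrt{d/M}+8M^{-1/4}.$$

By convexity once more, $\sigma\Gamma(\sigma)\le-F(y)\le F(y'/\sqrt M)-2F(y'')$. This proves (13).

**Integration.** By (12), for $R\ge1$, the set $\{\ln\sigma:M(\sigma)\le R\}$ is covered by $d$ intervals of length $\ln(dR^2)$. By (13) and the layer-cake formula,

$$\int_0^\infty\Gamma(\sigma)\,d\sigma=\int_0^1\big|\{\ln\sigma:\sigma\Gamma(\sigma)>\varepsilon\}\big|\,d\varepsilon\le d\int_0^1\ln\Big(d\,\big(29\sqrt d/\varepsilon\big)^8\Big)d\varepsilon=O(d\Lambda).$$

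Undoing the scaling multiplies the integral by $h^2$. This proves Lemma 7. ∎

**Theorem 8.** Let $c_t(\varphi)=\kappa h_t^2/\lambda$ if $[\varphi-\widehat\varphi_t]_{1/2}\le h_t$, and $c_t(\varphi)=\infty$ otherwise. By Lemma 2, Corollary 4 and Lemma 7, this is admissible for some $\kappa$ with $1\le\kappa=O((d\Lambda)^{3/2})$.

Run ONES-OWF with these penalties and the index $m=\lfloor\log_4(1+\sum_{\tau\le t}h_\tau^2)\rfloor$, which is known before play. Restart when it changes. Each stage has $\sum_th_t^2\le4^{m+1}$, and $\operatorname{osc}\Delta_t\le h_t$. The stage bound of Appendix E therefore holds without modifying any loss. Summing over stages proves the theorem. ∎

## G Proof of Theorem 9

### Upper bounds

For $\alpha>1/2$, use Theorem 6.

For $\alpha\le1/2$, suppose that $\int_0^\mu\Gamma\le J$ for every mixture with $[f_i-\widehat\varphi]_\alpha\le1$. By Corollary 4, the penalty equal to $J/\mu$ on such losses and $\infty$ elsewhere is admissible. Lemma 1 gives

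$$\operatorname{regret}=O\big(\mu\sqrt{d\Lambda}\,P+TJ/\mu\big).$$

If $\alpha<1/2$, then (11) and Corollary 4 allow $J/\mu=O_\alpha(\mu^{-\alpha/(1-\alpha)})$. Choose $\lambda$ so that $\mu=(T/(\sqrt{d\Lambda}\,P))^{1-\alpha}$. The regret is $O_\alpha((d\Lambda)^{\alpha/2}P^\alpha T^{1-\alpha})$.

If $\alpha=1/2$, let $m_*=\min\{d,\ln(T/(dP))\}$ and choose $\mu^2=T\Lambda m_*/(\sqrt{d\Lambda}\,P)$. Then $\mu^2\le dT/P$. Since $C$ has diameter at most $1$, Corollary 4 and (11) give $\Gamma(\sigma)\le\min\{1,2/\sigma\}$. Hence $\int_0^\mu\Gamma=O(\Lambda\ln(T/(dP)))$. Together with Lemma 7, this allows $J=O(\Lambda m_*)$. The regret is $O(\Lambda^{3/4}d^{1/4}\sqrt{m_*PT})$.

### Lower bounds

Let $C$ be the ball of radius $1/2$ centered at $0$. For $\epsilon=\pm1$, $r>0$ and real $x$,

$$|x-\epsilon r|=\max\{|x|,r\}-\epsilon\,\operatorname{clip}_r(x),$$

where $\operatorname{clip}_r$ is the projection onto $[-r,r]$.

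Each loss below is a positive combination of such terms in distinct coordinates, with an independent uniform sign $\epsilon_t$ in each round. The prediction is the expected loss. Each reference point lies within the clipping intervals, so it minimizes the prediction. Since $x_t$ is independent of $\epsilon_t$,

$$\mathbb E\operatorname{regret}\ge-\mathbb E\sum_t\Delta_t(z_t).\tag{15}$$

The reference sequence depends only on the signs, so some fixed sign sequence attains each bound. Unused rounds have zero loss and zero prediction, and the reference point stays still in them. We use Khintchine's inequality $\mathbb E|\sum_\tau b_\tau\epsilon_\tau|\ge(\sum_\tau b_\tau^2/2)^{1/2}$.

**The case $\alpha\ne1/2$.** Fix $r\le1/(2\sqrt d)$. Play $N$ blocks, each with $n$ rounds for each coordinate. In a round for coordinate $l$, the loss is

$$\varphi_t(x)=\tfrac12r^{\alpha-1}\big|x^{(l)}-\epsilon_tr\big|.$$

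Over a distance $\delta$, the error changes by at most $\frac12r^{\alpha-1}\min\{\delta,2r\}\le\delta^\alpha$.

In each block, let the reference point be the vertex of $[-r,r]^d$ that follows the majority sign in each coordinate. The path length is at most $2r\sqrt d\,N$, and (15) is $\Omega(Nd\,r^\alpha\sqrt n)$.

- For $\alpha>1/2$, take $r=1/(2\sqrt d)$, $N=\lfloor P\rfloor$ and $n=\lfloor T/(dN)\rfloor$.
- For $\alpha<1/2$, take $n=1$, $N=\lfloor T/d\rfloor$ and $r=P/(2\sqrt d\,N)$.

Both choices are feasible because $T\ge8dP$, and both give $\Omega(\mathcal R_\alpha)$.

**The case $\alpha=1/2$.** Put

$$m=\min\Big\{d,\Big\lfloor\log_4\frac{T}{2dP}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac dm\Big\rfloor,\qquad N=\Big\lfloor\frac Tn\Big\rfloor,\qquad r=\frac{P}{2\sqrt d\,N},\qquad r_l=4^lr.$$

Then $m\ge1$, $m=\Omega(m_*)$ and $N\ge4^mP$. Label $nm$ coordinates by pairs $(g,l)$, with $1\le g\le n$ and $1\le l\le m$. Play $N$ cycles of $n$ rounds. In the $g$-th round of a cycle, the loss is

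$$\varphi_t(x)=\frac16\sum_{l=1}^mr_l^{-1/2}\big|x^{(g,l)}-\epsilon_tr_l\big|.$$

Over a distance $\delta$, the error changes by at most

$$\frac16\Big(\sum_{r_l\le\delta}2\sqrt{r_l}+\sum_{r_l>\delta}\frac{\delta}{\sqrt{r_l}}\Big)\le\frac{4\sqrt\delta+2\sqrt\delta}{6}=\sqrt\delta.$$

Thus all $m$ scales fit within one unit of Hölder error.

For coordinate $(g,l)$, divide the cycles into blocks of length $4^l$. In the $\tau$-th cycle of a complete block, set

$$z^{(g,l)}=\pm r\,b_\tau,\qquad b_\tau=\min\{\tau,\ 4^l-\tau\}.$$

The sign is that of $\sum_\tau b_\tau\epsilon_{\tau,g}$, where $\epsilon_{\tau,g}$ is the sign in round $g$ of that cycle. On an incomplete block, set the coordinate to $0$.

The reference point moves only between cycles, by at most $r$ in each coordinate. So $P_T\le r\sqrt d\,N\le P$. It stays in $C$, because $r_m\le1/(2\sqrt d)$ gives $\|z_t\|^2\le n\sum_l(r_l/2)^2\le1/15$.

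Since $\sum_\tau b_\tau=4^{2l}/4$, the Cauchy–Schwarz inequality gives $\sum_\tau b_\tau^2\ge4^{3l}/16$. Each complete block therefore contributes $\Omega(r_l^{-1/2}\,r\,4^{3l/2})=\Omega(4^l\sqrt r)$ to (15). Complete blocks cover at least half of the cycles, so each coordinate contributes $\Omega(N\sqrt r)$. Using $nN\ge T/2$ and $nm\ge d/2$, the total is

$$\Omega\big(nmN\sqrt r\big)=\Omega\Big(m\sqrt{nPT/\sqrt d}\Big)=\Omega\big(d^{1/4}\sqrt{mPT}\big)=\Omega(\mathcal R_{1/2}).\qquad∎$$
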